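# POMDP Planning in Time Polynomial in the Mass of the Best Belief Tree Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** A POMDP can be simplified by revealing the state at selected nodes of its belief tree. Each such selection, called a topology, gives an upper bound on the optimal Q-function. Kong and Indelman introduced this framework and asked how to tell, before paying for it, whether a problem admits a useful simplification. We answer this question up to a polynomial. The *mass* of a topology is the expected number of nodes left to expand when every node receives a single sampled observation. Given a budget $W$, our algorithm returns, with high probability, an upper bound within $\varepsilon$ of the best one offered by any topology of mass $W$. It is not told the topology. Its running time is polynomial in $W$, $1/\varepsilon$, the horizon, and the numbers of states and actions, for every observation space. The competing topology may have exponentially or infinitely many nodes. The algorithm also estimates the mass that a given bound requires. On every instance, its cost is polynomial in that of any sound black-box method for certifying an upper bound.

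## 1 Introduction

A robot with noisy sensors must choose its actions from a belief over its state. The POMDP [3] describes this task, but its belief tree branches over both actions and observations. Sparse sampling [4] and its particle versions [5] remove the dependence on the number of observations, and remain exponential in the horizon. Branch and bound [6] prunes actions using bounds such as QMDP. Better running times are known under structural assumptions, such as a small cover of the reachable beliefs [7] or an observable sensor [8].

Kong and Indelman [1] proposed to replace the observation model at selected nodes, in particular by full observability, and to revise the selection until the optimal action can be read from the bounds. Their later work [2] adds open-loop lower bounds and proves that refinement converges. They report in [1] that refinement sometimes restores almost the whole tree, and leave open how to evaluate the potential for simplification in advance.

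There are two obstacles. First, the good topology is unknown. Second, even a known topology is hard to evaluate. If it prunes all but one action at every belief, it still has $|\mathcal Z|^{L-1}$ branches over horizon $L$, and sparse sampling still takes exponential time.

Each obstacle has been studied separately. Without chance nodes, A* has a classical optimality property [9]. TrailBlazer [10] adapts to the near-optimal part of a discounted problem, with exponents that depend on the discount factor and the instance. The second obstacle already arises in optimal stopping, where Chen and Goldberg [11] obtain cost $\exp(O(\varepsilon^{-2}))L^{O(1/\varepsilon)}$; see also [12]. For general control, the dual iteration of [13] is guaranteed to converge in $L+1$ rounds. We know of no published bound that is polynomial in the horizon, the accuracy and the amount of unpruned action search.

Our contributions are as follows.

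- (a) We construct one sequence of bounds that matches the best topology at every budget, up to a polynomial change of budget.
- (b) We estimate these bounds in polynomial time, with an absolute exponent. This is the main technical result.
- (c) We deduce that the optimal action can be found in polynomial time whenever a topology of polynomial mass separates it by an inverse polynomial margin.
- (d) We prove instance optimality, up to a polynomial, among black-box methods.

The exponents are very large. The results concern complexity, and we do not propose the algorithm as a practical solver. Proofs are in the appendices.

## 2 Preliminaries and Notations

Consider a POMDP $\langle\mathcal X,\mathcal A,\mathcal Z,\mathbb P_T,\mathbb P_Z,b_0,r\rangle$ with decision times $0,\dots,L$. The sets $\mathcal X$ and $\mathcal A$ are finite, and $\mathcal Z$ is any standard Borel space. We can sample $\mathbb P_Z$ and evaluate its density. Let $Q^{\rm FO}_t(x,a)$ be the optimal Q-function under full observability. After an affine rescaling of the rewards, $r\ge0$ and $Q^{\rm FO}\le1$.

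We identify a belief with its history. A *node* $v$ is a belief together with an action, and is *terminal* at time $L$. Write $r(v)$ for its expected reward and $Q^*(v)$ for its optimal value. Its QMDP bound $U(v)$ is the average of $Q^{\rm FO}$ under its belief. Terminal nodes have $U=r$. Any other node has a random successor belief $b$, and

$$U(v)\ \ge\ r(v)+\mathbb E\max_aU(b,a).\tag{1}$$

We call any finite-depth tree with $0\le r\le U\le1$ and these two properties a *search problem*. Our algorithm uses no other structure. A *step* samples a successor, evaluates $r$ or $U$, draws a random number, or performs an arithmetic operation. In a POMDP, a step takes time polynomial in $|\mathcal X|$ and $|\mathcal A|$ once $Q^{\rm FO}$ has been tabulated.

We take the actions to be $0$ and $1$. A larger action set is handled by successive binary choices. The intermediate nodes have zero reward, a deterministic successor, and the largest $U$ of the actions still possible. This multiplies the depth by at most $\lceil\log_2|\mathcal A|\rceil$.

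## 3 Belief Tree Topologies and Their Mass

### 3.1 Definition of Mass

A *topology* $\tau$ rooted at $v$ assigns an observation model $\mathbb P_O(o\mid x)$, measurably, to each nonterminal node of its own tree. We require that each model be at least as informative as $\mathbb P_Z$ in Blackwell's sense [14]: some kernel turns $o$ into a sample of $\mathbb P_Z(\cdot\mid x)$. The original model and full observability both qualify, and may be mixed in any order, as in [1].

Let $ub(\tau,v)\ge Q^*(v)$ be the optimal value in this tree. The topology comes with a measurable set of *active* nonterminal nodes, closed under taking ancestors. All other nonterminal nodes reveal the state. Their values are therefore given by QMDP, and they need no expansion.

**Definition 1.** The *mass* of $\tau$ is

$$W(\tau)=\sum_{n\ge0}\ \sum_{a_1,\dots,a_n}\mathbb P\big(\text{playing }a_1,\dots,a_n\text{ after }v\text{ leads to an active node}\big).$$

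The best bound of mass $W$ is $B_W(v)=\inf\{ub(\tau,v):W(\tau)\le W\}$.

The mass never exceeds the number of active nodes, and can be far smaller. In a problem whose actions are *wait* and *stop*, keeping the original model along the waiting branch gives the exact value with mass at most $L$. This topology has infinitely many active nodes when $\mathcal Z$ is continuous. More generally, a problem that ends after $k$ actions other than waiting has an exact topology of mass $(L|\mathcal A|)^{O(k)}$.

### 3.2 Performance Guarantees

**Theorem 1.** There are an absolute constant $C$ and a randomized algorithm with the following property. Given a node $v$, a budget $W\ge1$ and $\varepsilon,\delta\in(0,1/2)$, it takes at most

$$\big(WL|\mathcal A|/\varepsilon\big)^{C}\log(1/\delta)$$

steps and returns a number $Y$ such that, with probability at least $1-\delta$,

$$Q^*(v)-\varepsilon\ \le\ B_{W'}(v)-\varepsilon\ \le\ Y\ \le\ B_W(v)+\varepsilon,\qquad W'=4L(2W/\varepsilon)^9.$$

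This gives the test requested in [1]. Suppose we wish to prune $v$ against an incumbent of value $u$. If $Y>u+\varepsilon$, no topology of mass $W$ can do so. If $Y<u-\varepsilon$, one of mass $W'$ can, and $Y$ already justifies the pruning.

Call a belief $b$ *$(W,\Delta)$-amenable* if $B_W(b,a)\le V^*(b)-\Delta$ for every suboptimal action $a$. This holds whenever topologies of mass $W$ separate the optimal action with margin $\Delta$, using any valid lower bound on that action.

**Corollary 1.** At a $(W,\Delta)$-amenable belief, an optimal action can be found with probability $1-\delta$ in $(WL|\mathcal A|/\Delta)^{O(1)}\log(1/\delta)$ steps.

Suppose also that this action is unique and that every belief reachable through optimal actions is $(W,\Delta)$-amenable. Then, within the same bound, the action passes a verification with probability $1-\delta$. On every POMDP, this verification passes a suboptimal action with probability at most $\delta$.

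**Remark 1.** We do not use the recursive lower bound of [1, Theorem 2], which can fail when an original node lies below a revealing one. Take a constant hidden fair bit, an uninformative sensor, and a final unit reward for guessing the bit. If the last observation is original and an earlier one reveals the state, that recursion gives $1$, whereas $Q^*=1/2$.

## 4 A Bound That Needs No Topology

Draw an independent integer $J\ge1$ at each belief, with $\mathbb P(J=j)=2^{-j}$. Set $G_\ell=U$ for $\ell\le0$, and $G_\ell=r$ at terminal nodes. Otherwise define

$$G_\ell(v)=r(v)+\mathbb E\max\Big\{G_\ell(b,0),\ G_\ell(b,1),\ \min_aG_{\ell-J}(b,a)\Big\}.\tag{2}$$

The index $\ell$ counts down to full observability. The agent may advance the countdown by $J$ if it accepts the worse of its two actions. This adapts the Prover–Delayer games of proof complexity [15, 16]. The random decrement ensures that a long sequence of unresolved choices runs the countdown out quickly.

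Backward induction from (1) gives

$$Q^*\le G_{\ell+1}\le G_\ell\le U.\tag{3}$$

### 4.1 Performance Guarantees

**Lemma 1.** For each $v$ and $\ell\ge1$ there is a policy with a counter, initially $\ell$, whose only randomness is one copy of $J$ per depth. Say that the counter *expires* when it becomes nonpositive. Let $v_\sigma$ be the first node at which it has expired, or the terminal node if there is none. Then:

1. $\mathbb E\big[\sum_{t<\sigma}r(v_t)+U(v_\sigma)\big]\ge G_\ell(v)$.
2. Fix any path and show the policy the beliefs on it. With probability at most $(5/6)^\ell$, the policy follows this path up to a node at which its counter expires.

**Theorem 2.** For every topology $\tau$ rooted at $v$ and all integers $\ell,k\ge1$,

$$B_{kL}(v)-\frac{4^\ell}{k+1}\ \le\ G_\ell(v)\ \le\ ub(\tau,v)+\Big(\frac56\Big)^{\ell}W(\tau).$$

The left inequality is witnessed by a topology that uses only the original model and full observability.

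In terms of mass, full observability is thus as good as every alternative model allowed in Section 3.1, up to a polynomial and an additive $\varepsilon$.

### 4.2 Bounds Analysis

A *black-box test* starts at the root and repeatedly expands nodes it has seen. An expansion samples a successor and shows its children with their values of $r$ and $U$. The test is *sound for $u\ge0$* if it accepts with probability at most $1/3$ on every search problem whose root has $Q^*>u$.

**Theorem 3 (Instance Optimality).** Suppose a test that is sound for $u$ accepts a given search problem within $n\ge1$ expansions, with probability at least $2/3$. Then $G_\ell<u+\varepsilon$ at its root, for $\varepsilon\in(0,1)$ and $\ell=\lceil\log_{6/5}(4n/\varepsilon)\rceil$.

The test may be tailored to the given instance. By the next theorem, we obtain an upper confidence bound of at most $u+3\varepsilon$ on that instance in $(2nL/\varepsilon)^{O(1)}$ steps.

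## 5 Estimator

An estimate has *accuracy* $\varepsilon$ if its root mean square error is at most $\varepsilon$.

**Theorem 4 (Polynomial Estimation).** There are absolute constants $c,c_1,c_2$ such that, in every binary search problem of depth $L\ge1$, and for all $\ell\ge1$ and $\varepsilon\in(0,1)$, the value $G_\ell(v)$ can be estimated to accuracy $\varepsilon$ in at most $2(2L)^c\,2^{c_2\ell}\varepsilon^{-c_1}$ expected steps.

The estimator repeatedly deletes decisions from (2). At scale $R$ it uses two kinds of cheaper recursive calls.

- Calls with the countdown reduced by $\log_2R$ select a default action and bound the alternative.
- Calls at the coarser accuracy $R\varepsilon$ supply a martingale. After subtracting it, the relevant alternatives fall into polynomially many classes in $R$.

A decision is deleted when simulation suggests that another opportunity of the same class will follow. The result is a problem with almost the same value, in which a near-optimal policy meets only polynomially many decisions in $R$.

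We then repeat at scale about $R^{4/5}$, until the scale is constant and sparse sampling suffices. The overheads of all scales up to $R$ multiply to a polynomial in $R$. The savings in the recursive calls pay for this overhead.

The construction borrows martingale control variates from [17], the use of many coarse and few fine estimates from [18], and the idea of filtering against a random subsample from [19].

**Proof of Theorem 1.** Take $\ell=\lceil\log_{6/5}(2W/\varepsilon)\rceil$ and $k=\lfloor2\cdot4^\ell/\varepsilon\rfloor$, so that $kL\le W'$. Theorem 2 places $G_\ell(v)$ between $B_{W'}(v)-\varepsilon/2$ and $B_W(v)+\varepsilon/2$.

Run the estimator at accuracy $\varepsilon/4$, aborting after twelve times the bound on its expected cost. It returns a value within $\varepsilon/2$ of $G_\ell(v)$ with probability at least $2/3$. Output the median of $O(\log(1/\delta))$ runs. ∎

## 6 Conclusion

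Up to a polynomial, the cost of matching the best topology is governed by the action search that remains in it. The topology need not be known, and its observation branching need not be paid for. The same computation decides in advance whether a simplification of a given mass can succeed, up to the gap in Theorem 1.

The guarantees are probabilistic and assume exact belief updates. Mass is measured on a tree, so we do not compete with certificates that merge beliefs across histories. Reducing the exponent to a practical size remains open.

## Appendix A. Proof of Lemma 1

At a belief $b$ with counter $n\ge1$, let $a^\circ$ maximize $G_n(b,\cdot)$. If $\min_aG_{n-J}(b,a)\le G_n(b,a^\circ)$, play $a^\circ$ and keep the counter. Otherwise subtract $J$ from the counter, and play $a^\circ$ if $J=1$ and the other action if $J\ge2$.

In either case, the chosen child, evaluated at the new counter, has value at least the maximum in (2). Iterating proves part 1.

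For part 2, consider $(6/5)^{\text{total decrement}}$ times the indicator that the fixed path has been followed, stopped at expiry. We bound its expected growth factor in one step.

- If the path does not take $a^\circ$, the factor is at most $\sum_{j\ge2}(3/5)^j=9/10$.
- If it takes $a^\circ$ and $J=1$ would cause a decrement, then every $J$ would, by (3). Only $J=1$ follows the path, so the factor is $3/5$.
- Otherwise the path is followed only without a decrement, and the factor is at most $1$.

The process is therefore a nonnegative supermartingale starting at $1$. On the event in part 2 it reaches at least $(6/5)^\ell$. Markov's inequality finishes the proof. ∎

## Appendix B. Proof of Theorem 2

**Upper inequality.** In $\tau$, simulate an original observation from each alternative one and run the policy of Lemma 1 on these observations. States, simulated observations and actions then have their law in the original POMDP. If the counter expires within a sequence of binary choices, complete the action with the largest $U$.

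If the node of $\tau$ at time $\sigma$ is inactive, all later states are revealed, and the agent can collect $Q^{\rm FO}(x_\sigma,a_\sigma)\le1$ in expectation. If it is active, the agent collects at least $0$. Since $\mathbb EQ^{\rm FO}(x_\sigma,a_\sigma)=\mathbb EU(v_\sigma)$, part 1 gives

$$ub(\tau,v)\ge G_\ell(v)-\mathbb P(\text{the node at }\sigma\text{ is active}).$$

Fix an action sequence, and generate the alternative and simulated observations under it. Given these, part 2 bounds by $(5/6)^\ell$ the probability that the policy plays this sequence and expires at its end. Multiply by the indicator that the end node is active, take expectations, and sum over sequences. The total is at most $(5/6)^\ell W(\tau)$.

**Lower inequality.** Let $A_0=U$, let $A_k=r$ at terminal nodes, and otherwise put

$$A_k(v)=r(v)+\mathbb E\,\alpha(b),\qquad\alpha(b)=\min_{k_0+k_1\le k}\max_aA_{k_a}(b,a).$$

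By (1) and induction, $A_k$ is nonincreasing in $k$. Distribute budgets according to the minimizers, and use the original model exactly at nodes with positive budget. This topology has value $A_k(v)$ and mass at most $k$ per decision time. Hence $B_{kL}\le A_k$.

We prove $A_k\le G_\ell+4^\ell/(k+1)$ for all $k\ge0$ and all integers $\ell$, by backward induction. It is immediate at terminal nodes, for $\ell\le0$, and for $k=0$.

Otherwise fix $b$. Let $n_a$ count the indices $n\in\{0,\dots,k\}$ with $A_n(b,a)\ge\alpha(b)$. Minimality of $\alpha(b)$ implies $n_0+n_1\ge k+1$. Say $n_0\ge n_1$. Applying the induction hypothesis to $A_{n_a-1}(b,a)$ shows that $\alpha(b)$ exceeds the maximum in (2) by at most

$$4^\ell\min\{1/n_0,\ 4^{-J}/n_1\}.$$

If $n_1=0$, the first term suffices. Otherwise put $x=n_1/n_0$. Couple $J$ with a uniform variable $\Omega\in(0,1)$ so that $2^{-J}\le\Omega$. Then $4^{-J}\le\Omega/2$.

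Now $\mathbb E\min\{1,\Omega/(2x)\}$ equals $1-x$ for $x\le1/2$ and $1/(4x)$ for $x\ge1/2$. Both are at most $1/(1+x)$. The expected excess is thus at most $4^\ell/(n_0+n_1)$. ∎

## Appendix C. Proof of Theorem 3

Suppose $G_\ell\ge u+\varepsilon$ at the root. For each value $\mathbf J$ of the random variables in Lemma 1, let $F(\mathbf J)$ be the set of nonterminal nodes at which the policy's counter expires. Let $\Pi(\mathbf J)\le1$ be the conditional expectation in part 1. Then $\mathbb P(\Pi>u)\ge\varepsilon$.

Run the test independently of $\mathbf J$. By part 2, its first $n$ expansions meet $F(\mathbf J)$ with probability at most $n(5/6)^\ell\le\varepsilon/4$. So some $\mathbf J$ has $\Pi(\mathbf J)>u$ and meeting probability at most $1/4$.

Fix this $\mathbf J$. Give each $w\in F(\mathbf J)$ a new deterministic successor whose children are terminal, with reward $U(w)-r(w)$. The result is a search problem of value greater than $u$. The test sees no change until it expands a node of $F(\mathbf J)$. It therefore accepts with probability at least $2/3-1/4>1/3$, contradicting soundness. ∎

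## Appendix D. Proof of Theorem 4

A call with $\ell\le0$ returns $U$. Any other call with $\varepsilon\ge1$ returns $0$. For the remaining calls we use induction on $\ell$ and, for fixed $\ell$, on $\lceil\log_2(1/\varepsilon)\rceil$. Thus we may call the estimator with a smaller index at any accuracy, or with index $\ell$ at accuracy $2\varepsilon$ or coarser. Every call uses fresh randomness. Write $G=G_\ell$.

### D.1 Reduced Problems

A *point* is a pair $p=(b,J)$, or the symbol $\dagger$ that follows a terminal node. At $(b,J)$ one may continue with either child, or *exit* with payoff $e(p)=\min_aG_{\ell-J}(b,a)$. At $\dagger$ one exits with payoff $0$. Put

$$G(p)=\max\{e(p),G(b,0),G(b,1)\},\qquad G(\dagger)=0.$$

By (2), $G$ is the optimal value of this control problem.

Define the scales

$$j_0=106,\qquad j_{i+1}=\lceil5j_i/4\rceil,\qquad R_i=2^{j_i},$$

$$\theta_i=\varepsilon R_i,\qquad\lambda_i=\varepsilon R_i^{-8},\qquad H_i=R_i^{150},\qquad\varphi_i=\lambda_i/H_i.$$

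Let $I$ be least with $R_I\ge(L+1)/\varepsilon$.

For $i<I$, four recursive calls at accuracy $\theta_i/2$ give an estimate $\hat\Phi_i(p)$ of $G(p)$ with accuracy $\theta_i$. Set $\hat\Phi_i(\dagger)=0$ and $\hat\Phi_I\equiv0$. Let $\Phi_i=\mathbb E\hat\Phi_i$. Then $|\Phi_i-G|\le\theta_i$, and $\hat\Phi_i$ is an unbiased estimator of $\Phi_i$ with standard deviation at most $\theta_i$.

A *reduced problem* $\mathcal P_i$ is given by a randomized rule that depends only on the current point. The rule either *keeps* the point, leaving all its options to the controller, or *skips* it and selects a child. It always keeps $\dagger$.

A *move* from a node follows the rule up to the first kept point. Write

$$T_if(v)=\mathbb E[\text{reward of the move}+f(\text{its last point})].$$

Let $V_i$ be the optimal value when each move incurs a fee $\varphi_i$:

$$V_i(v)=T_iV_i(v)-\varphi_i,\qquad V_i(p)=\max\{e(p),V_i(b,0),V_i(b,1)\},\qquad V_i(\dagger)=0.$$

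On nodes, $V_i\le T_iG\le G$. We construct $\mathcal P_I,\dots,\mathcal P_0$ with three properties.

- **(I1)** $V_i\ge G-\lambda_i$.
- **(I2)** The rule depends on $J$ only through $\max(J,j_i)$.
- **(I3)** $T_i\Phi_i(v)$ has an unbiased estimator with standard deviation at most $\varepsilon$.

An optimal policy for $V_i$ earns at most $G$ before fees. Hence (I1) implies that it makes at most $H_i$ moves in expectation.

The problem $\mathcal P_I$ keeps every point. It satisfies (I1) because it has at most $L+1\le H_I$ moves, and (I3) because $T_I\Phi_I=r$.

### D.2 Construction of $\mathcal P_i$ from $\mathcal P_{i+1}$

Drop the index $i$, and use a prime for $i+1$. Note that $R^{5/4}\le R'\le2R^{5/4}$. Put

$$m=(R')^{50},\qquad K=R^{11},\qquad\eta=\varepsilon R^{-10}=\theta/K,\qquad\xi=\eta/(8H').$$

Thus $H'=m^3$ and $\lambda'\le\eta\le\theta$.

First apply the rule of $\mathcal P'$. If it keeps $p=(b,J)$, proceed as follows.

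1. **Default.** Let $\bar J=\max(J,j)$. Estimate $G_{\ell-\bar J}$ at both children to accuracy $\xi$. The *default* $d$ is the child with the larger estimate. At the other child, let $\bar e$ be the true value of $G_{\ell-\bar J}$ and $\hat e$ its estimate. Call $p$ *open* if $J\ge j$.

2. **Cuts.** Let $\Psi(d)$ be the mean of the recursive estimate of $G(d)$ at accuracy $\theta$. Average such calls to obtain $\hat\Psi$, which estimates $\Psi(d)$ to accuracy $\xi$. Call $p$ a *cut* if $\hat e-\hat\Psi>2\theta$, or if an independent coin of probability $1/m$ succeeds. The point $\dagger$ is also a cut.

   A *run* from a node makes $\mathcal P'$-moves, taking defaults, up to the first cut. Define
   $$M(v)=\mathbb E[\text{reward of a run from }v+\Phi(\text{its cut})].$$

3. **Classes.** Obtain an estimate $\hat M$ of $M(d)$ to accuracy $\xi$, and set $X=\hat e-\hat M$. A point that is not a cut is *high* if $X>3\theta$, and *low* if $X<-3\theta$. Otherwise it has *class* $\lfloor X/\eta\rfloor$. There are at most $7K$ classes.

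4. **Decision.** Keep cuts and high points. Skip low points. At a point with a class, simulate $K$ independent runs from $d$, applying steps 1–3 along them. Keep the point if some run contains no open point of the same class. A skipped point takes its default.

This rule satisfies (I2). Let $\zeta$ be the sum of the absolute errors of the four estimates in steps 1–3. Given the past and $p$, its $L^2$ norm is at most $4\xi$. We use three facts.

- **(F1)** Both $e(p)$ and the value of $G$ at the non-default child are at most $\bar e$, by (3). If $p$ is open, then $e(p)\ge\bar e-\zeta$.
- **(F2)** If $p$ is not a cut, then $\bar e-G(d)\le3\theta+\zeta$, since $|\Psi-G|\le\theta$.
- **(F3)** On a trajectory that takes defaults, each point other than $\dagger$ is open with conditional probability at least $1/R$. Here we may condition on the whole trajectory, its estimates and decisions, and the values of $J$ at other points. Indeed, these depend on this point's $J$ only through $\bar J$, and $\mathbb P(J=j\mid J\le j)\ge2^{-j}$.

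### D.3 Evaluation with Small Variance

**Lemma 2.** Take defaults from $v_0$, visiting $p_1,v_1,p_2,\dots$, and stop at a stopping time $n$ no later than the first cut. Then $\mathbb E[\text{reward}+\Phi(p_n)]$ has an unbiased estimator with standard deviation $O(m\theta')$.

*Proof.* Let $\hat T$ be the estimator of $T'\Phi'$ from (I3). With fresh calls, form

$$\hat T(v_0)+\sum_{t=1}^{n-1}\big[\hat T(v_t)-\hat\Phi'(p_t)\big]+\big[\hat\Phi(p_n)-\hat\Phi'(p_n)\big].$$

The event $\{n\ge t\}$ is determined before move $t$. In expectation we may therefore replace $\hat T(v_{t-1})$ by the reward of that move plus $\Phi'(p_t)$. The $\Phi'$ terms cancel, which proves unbiasedness.

By (I1), $|T'\Phi'-G|\le\theta'+\lambda'$. So the first term differs from $G(v_0)$ by $O(\theta')$ in $L^2$, and the last bracket is $O(\theta')$.

For $t<n$, (F1) and (F2) give $0\le G(p_t)-G(v_t)\le3\theta+\zeta_t$. Move $t$ occurs with probability at most $(1-1/m)^{t-1}$. The $t$-th summand thus has $L^2$ norm $O(\theta')(1-1/m)^{(t-1)/2}$. Sum these norms. ∎

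Stop at the first cut and average $O((m\theta'/\xi)^2)$ copies. This implements step 3 using only steps 1 and 2. Stopping instead at the first kept point, and averaging again, proves (I3) for $\mathcal P$.

### D.4 Preservation of the Value

**Lemma 3.** $\mathcal P$ satisfies (I1).

*Proof.* Let $D=\sup_v(G-V)(v)$, which is finite and nonnegative. Then $V\ge G-D$ at points too.

Fix $v_0$ and generate the full default trajectory $p_1,v_1,p_2,\dots$ of $\mathcal P'$, applying steps 1–4 at each point. Let $\rho_t$ be the reward of its first $t$ moves. Let $\kappa$ be the first $t$ such that $p_t=\dagger$ or $\bar e_t\ge V'(v_t)$.

By (F1), the defaults before $\kappa$ are optimal for $V'$. Therefore

$$\mathbb E\kappa\le H',\qquad\mathbb E[\rho_\kappa+V'(p_\kappa)]\ge G(v_0)-\lambda'.\tag{4}$$

Also $V'(p_\kappa)\le\bar e_\kappa$ if $p_\kappa\ne\dagger$.

Let $\nu$ be the first cut at or after $\kappa$. The coins are independent of the trajectory and its estimates. Hence $\mathbb E(\nu-\kappa)\le m$, and the total error $\mathcal E=\sum_{t\le\nu}\zeta_t$ satisfies

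$$\mathbb E\mathcal E\le4\xi(H'+m)\le\eta.\tag{5}$$

**Few points are kept.** Let $N$ count the kept points up to $\nu$. We bound the three kinds separately.

*Cuts.* For $t<\kappa$ we have $\bar e_t<G(v_t)\le\Psi(v_t)+\theta$. So a cut at $t$ requires a successful coin or $\zeta_t>\theta$. The expected number of cuts up to $\nu$ is at most $H'/m+\eta/\theta+1\le3m^2$.

*High points.* Put $s_u=V'(p_u)-V'(v_u)\ge0$. This vanishes for $u<\kappa$. At a point that is not a cut, it is at most $4\theta+\zeta_u$, by (F1), (F2) and (I1).

Let $S_t$ be the conditional expectation, at time $t$, of the sum of $s_u$ strictly between $t$ and the next cut. Telescoping the equation for $V'$ and dropping the fees gives

$$V'(v_t)\le M(v_t)+\theta+S_t.$$

A high point at $t<\kappa$ therefore has $\zeta_t>\theta$ or $S_t>\theta$.

Let $\Lambda$ count the times $t<\kappa$ with no successful coin strictly between $t$ and $\kappa$. Then

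$$\mathbb E\sum_{t<\kappa}S_t\le\mathbb E\Big[\Lambda\sum_{\kappa\le u<\nu}(4\theta+\zeta_u)\Big]\le m(4\theta m+\eta).$$

For the last inequality, condition on the trajectory and its estimates. The two factors depend on disjoint sets of coins, and $\Lambda$ has conditional mean at most $m$. Including the times in $[\kappa,\nu)$, the expected number of high points is at most $7m^2$.

*Points with a class.* Let $q_t$ be the conditional probability that a run from $v_t$ contains no open point of the class of $p_t$. The point is kept with probability $1-(1-q_t)^K\le Kq_t$.

The actual continuation has the same law as a simulated run. So $\mathbb E\sum_{t<\nu}q_t$, summed over points with a class, is the expected number of such points that have no later open point of their class before the next cut. By (F3), also requiring the point itself to be open reduces this expectation by a factor of at most $R$.

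After that requirement, each class contributes at most one point per cut. The expected number kept is thus at most $K\cdot R\cdot7K\cdot3m^2$.

Together, these bounds give

$$\mathbb EN\le31RK^2m^2\le31\cdot2^{100}R^{148},\qquad\varphi\,\mathbb EN\le31\cdot2^{100}\eta.\tag{6}$$

**A policy for $\mathcal P$.** The policy below uses the whole observed trajectory. Its value is still at most $V$, since moves are Markov. Take defaults before $\kappa$, and then act as follows.

- If $p_\kappa$ is kept, exit if it is open or equals $\dagger$. Otherwise act optimally for $V$ from there.
- If $p_\kappa$ is skipped and has a class, take defaults and exit at the first kept open point of that class before $\nu$.
- If there is no such point, or $p_\kappa$ is low, take defaults until $\nu$ and then act optimally for $V$. Call this case a *failure*.

**Failure is rare.** If $p_\kappa\ne\dagger$, then $M\le G+\theta$ gives

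$$\bar e_\kappa-M(v_\kappa)\ge V'(v_\kappa)-M(v_\kappa)\ge-2\theta.$$

So $p_\kappa$ is low only if $\zeta_\kappa>\theta$. By (5), this has probability at most $\eta/\theta=1/K$.

If $p_\kappa$ has a class, call $\kappa$ and the later open points of that class before $\nu$ the *candidates*. A candidate $t$ is the last one with conditional probability $q_t$. Given the trajectory with the outcomes of steps 1–3, candidates are skipped independently, with probabilities $y_t=(1-q_t)^K$. With sums and products over candidates, the probability that all are skipped is

$$\mathbb E\sum_tq_ty_t\prod_{u<t}y_u\ \le\ \frac1K\,\mathbb E\sum_t(1-y_t)\prod_{u<t}y_u\ \le\ \frac1K.$$

Here we used $Kq(1-q)^K\le1-(1-q)^K$. Thus $\mathbb P(\text{failure})\le2/K$.

**The payoff.** If $p_\kappa$ is kept and open, exiting pays at least $V'(p_\kappa)-\zeta_\kappa$. If it is kept and not open, we obtain at least $V'(p_\kappa)-D$. At $\dagger$ there is no loss.

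Suppose $p_\kappa$ is skipped. By the definition of $M$, the process equal to $\rho_t+M(v_t)$ for $\kappa\le t<\nu$, and to $\rho_\nu+\Phi(p_\nu)$ at $\nu$, is a martingale. Compare the payoff with this martingale when the policy exits or fails.

- At an exit at time $t<\nu$, the difference is $e(p_t)-M(v_t)\ge X_t-2\zeta_t\ge X_\kappa-\eta-2\zeta_t$.
- At a failure, it is $V(p_\nu)-\Phi(p_\nu)\ge-\theta-D\ge X_\kappa-4\theta-D$.

Moreover, $M(v_\kappa)+X_\kappa\ge\bar e_\kappa-\zeta_\kappa\ge V'(p_\kappa)-\zeta_\kappa$. Optional stopping and (F3) now give

$$V(v_0)\ge\mathbb E[\rho_\kappa+V'(p_\kappa)]-\eta-2\mathbb E\mathcal E-\frac{8\theta}K-\varphi\,\mathbb EN-\Big(1-\frac1R+\frac2K\Big)D.$$

Insert (4)–(6) and take the supremum over $v_0$:

$$D\le2^{105}\eta+\Big(1-\frac1{2R}\Big)D.$$

Since $R\ge2^{106}$, this yields $D\le2^{106}\varepsilon R^{-9}\le\lambda$. ∎

### D.5 Solving the Last Problem

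All unindexed quantities now refer to $\mathcal P_0$. Let $n=8\theta H/\varepsilon$, an absolute constant. Set $F_0(p)=\Phi(p)-\theta$. For $k\ge1$ define

$$F_k(v)=TF_{k-1}(v),\qquad F_k(p)=\max\{e(p),F_k(b,0),F_k(b,1)\},\qquad F_k(\dagger)=0.$$

Induction gives $V-2\theta\le F_k\le G$, so $|F_k-\Phi|\le4\theta$ at points.

An optimal policy for $V$ makes $n$ or more moves with probability at most $H/n$. Truncating it loses at most $2\theta$ on that event. Hence

$$G(v)\ge F_n(v)\ge G(v)-\lambda-2\theta H/n\ge G(v)-\varepsilon/2.$$

Apply sparse sampling to the identity

$$F_k(v)=T\Phi(v)+\mathbb E[F_{k-1}(p)-\Phi(p)].$$

Use $S$ copies of estimator (I3) and $S$ moves. At each sampled point, use one call of $\hat\Phi$, estimate $e(p)$ to accuracy $\varepsilon/\sqrt S$, and recurse on both children. For $k=1$ the bracket is the known constant $-\theta$.

The resulting accuracies satisfy $d_k\le2d_{k-1}+7\theta/\sqrt S$, with $d_0=0$. A sufficiently large absolute constant $S$ gives $d_n\le\varepsilon/2$. We have therefore estimated $G(v)$ to accuracy $\varepsilon$.

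### D.6 Running Time

An *operation of level $i$* is a move of $\mathcal P_i$ or a call of its estimator (I3). The quantities $m$, $K$ and $\theta'/\xi$ are bounded by absolute powers of $R_i$. A run, or a move of $\mathcal P_i$, uses at most $m$ moves of $\mathcal P_{i+1}$ in expectation. So one operation of level $i<I$ uses, in expectation, $R_i^{O(1)}$ of each of the following:

- operations of level $i+1$, and elementary steps;
- recursive calls with index at most $\ell$ and accuracy $R_i\varepsilon/2$ or coarser;
- recursive calls with index at most $\ell-j_i$ and accuracy $\varepsilon R_i^{-O(1)}$.

These bounds hold at every starting node, so expected costs compose. Section D.5 uses a constant number of level-0 operations and calls of $\hat\Phi_0$. It also uses a constant number of calls with index at most $\ell-1$ and accuracy a constant multiple of $\varepsilon$.

Since $j_k\le(4/5)^{i-k}j_i$, we have $\prod_{k\le i}R_k\le R_i^5$. Also, $R_I$ is polynomial in $2L/\varepsilon$.

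Let $\mathcal C(\ell,\varepsilon)$ be the worst expected cost of a call with index at most $\ell$ and accuracy $\varepsilon$ or coarser, with trivial calls charged to their caller. For an absolute constant $c$,

$$\mathcal C(\ell,\varepsilon)\le(2L/\varepsilon)^c+c\,\mathcal C(\ell-1,\varepsilon/c)+\sum_{i\ge0}R_i^c\Big[\mathcal C(\ell,R_i\varepsilon/2)+\mathcal C(\ell-j_i,\varepsilon R_i^{-c})\Big].$$

Choose $c_1\ge c$, and then $c_2$, so large that

$$\sum_iR_i^c(2/R_i)^{c_1}\le\frac14,\qquad c^{1+c_1}2^{-c_2}+\sum_iR_i^{c+cc_1-c_2}\le\frac14.$$

Substitute the inductive bound $\mathcal C(\ell,\varepsilon)\le2(2L)^c2^{c_2\ell}\varepsilon^{-c_1}$ for the recursive calls. Together they contribute at most half of this bound, and so does the first term. This completes the induction. ∎

## Appendix E. Proof of Corollary 1

Apply Theorem 1 to each action with $\varepsilon=\Delta/8$ and failure probability $\delta/(2|\mathcal A|)$. Select an action $\hat a$ with the largest estimate $Y$. When all estimates succeed, an optimal action has $Y\ge V^*-\Delta/8$, and a suboptimal one has $Y\le V^*-7\Delta/8$. So $\hat a$ is optimal.

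For the verification, consider the policy that plays $\hat a$ and then calls this planner at each step, with failure probability $\Delta/(8L)$. Its returns lie in $[0,L+1]$. By Hoeffding's inequality, $O(L^2\Delta^{-2}\log(1/\delta))$ episodes estimate its value within $\Delta/8$ with probability $1-\delta/2$. Accept if this estimate exceeds $Y(a)+\Delta/4$ for every $a\ne\hat a$.

Suppose all estimates succeed. On any POMDP, acceptance implies $Q^*(b,\hat a)>Y(a)+\Delta/8\ge Q^*(b,a)$ for every $a\ne\hat a$.

Under the additional hypotheses, the policy ever plays a suboptimal action with probability at most $\Delta/8$. Its estimated value is therefore at least $V^*-\Delta/4$. Since $Y(a)+\Delta/4\le V^*-5\Delta/8$, the verification accepts. ∎
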